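# The Limits of Haystack Dimensions for Noisy Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The haystack dimension of Amin, Kearns and Syed rates a function class by the best single query on its worst subset. They asked whether a noise-aware version could close the gap between their regret bounds. We determine how accurate a quantity of this kind can be. We consider minimax expected regret over $T$ rounds and classes of size at most a fixed large power of $T$. A dimension may be computed from distributions of query responses by any rule that is monotone in the available queries and stable under tiny perturbations. Up to logarithmic factors, the best dimension based on single queries and uniformly weighted subsets errs by a factor of $\sqrt T$ in the worst case. Arbitrary priors reduce this factor to $T^{1/3}$, and the joint responses of up to $T^{2/3}$ queries give no further improvement. The main construction is one pair of classes that defeats all of the latter dimensions at once. A variance-based haystack dimension attains both factors.

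## 1 Introduction

In a functional multi-armed bandit (MAB) problem, the mean payoffs of the arms are given by an unknown member of a known finite class $\mathcal F$. Amin et al. (2011) proposed a simple test of difficulty: pick a subset of $\mathcal F$, see how much progress one query can make on it, and take the worst subset. The resulting *haystack dimension* $\mathrm{HD}(\mathcal F)$ determines the number of noise-free queries needed to find a maximum, within a factor of $O(\log|\mathcal F|)$.

Their bounds for noisy payoffs are further apart. For large $T$, regret lies between $\Omega(\Delta\cdot\mathrm{HD})$ and $\tilde O(\mathrm{HD}/\epsilon_{\min}^2)$. Here $\Delta$ is the smallest positive suboptimality gap, and $\epsilon_{\min}$ is the smallest nonzero difference between two functions at an arm. They showed that a discrepancy of $1/\epsilon_{\min}$ really occurs. They left open whether it could be removed by scoring queries differently, for instance by the variance of their responses.

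We answer this question for essentially every way of scoring a query. We also allow two stronger kinds of test, which replace subsets by priors and single queries by tuples of queries. Let $S=\min\{\sqrt T,1/\Delta\}$. The table gives the smallest worst-case factor within which each kind of test can predict one plus the minimax expected regret. It applies to classes with at most $T^{33}$ functions and ignores powers of $\log T$.

| What the test examines | Best factor | With no assumption on gaps |
|---|---|---|
| One query, on a uniformly weighted subset | $S$ | $T^{1/2}$ |
| One query, under any prior | $S^{2/3}$ | $T^{1/3}$ |
| Up to $S^{4/3}$ queries jointly, under any prior | $S^{2/3}$ | $T^{1/3}$ |

The hard classes have $\epsilon_{\min}=\Delta=1/S$ and many optimal arms. Thus no rescoring of the haystack dimension, in the sense of Definition 1 below, removes the factor $1/\epsilon_{\min}$ in general. On the other hand, variance is an optimal thing to measure, and when $\Delta$ is constant it removes $\epsilon_{\min}$ altogether.

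We also obtain the full trade-off. If the minimax regret is $R\ge1$, our *variance haystack dimension* lies between $R$ and $R+(RS^2)^{1/3}$, up to logarithmic factors. The main construction shows that this range cannot be narrowed at any $R$ between $1$ and $S$, again up to logarithmic factors.

## 2 Related Work

Two later measures also compare the cost and the information of a single query: the information ratio (Russo and Van Roy, 2016) and the decision-estimation coefficient, or DEC (Foster et al., 2021). Our lower bounds cover the regret estimates given by the square-loss offset DEC and by the version of the information ratio that measures information about the function. Our algorithm adapts the estimation-to-decisions method of Foster et al. (2021).

The strongest general regret bounds we know use the constrained DEC (Foster et al., 2023b; Glasgow and Rakhlin, 2023; Chen et al., 2024), which was introduced to repair looseness in the offset version. These characterizations concern regret of order $\sqrt T$ and above. For example, the upper bounds of Glasgow and Rakhlin have an additive term of order $\sqrt{T\log|\mathcal F|}$, and their lower bound needs a coefficient corresponding to regret $\Omega(\sqrt T)$. Our results concern what happens below this level. The constrained DEC is not defined by the distributions we study, and we claim no barrier for it.

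Several impossibility theorems are related in spirit. Hanneke and Yang (2023) show that bandit learnability can be undecidable. Brukhim et al. (2025) rule out dimensions of finite character, which cannot decrease when an informative arm is added. That argument does not apply to the haystack dimension, which can decrease. Closest in form is the barrier of Foster et al. (2023a) for measures that depend on values and pairwise divergences, in a setting with hidden rewards. Ours holds for ordinary bandits and has a matching upper bound.

Finally, we use the fact that randomizing among mostly optimal arms can give expected regret far below $\sqrt T$. Ji et al. (2026) determine this rate for unstructured bandits, sharpening the analysis of the subsampling algorithms of Zhu and Nowak (2020) and de Heide et al. (2021). The easy class in Section 4 is one of their instances. Like them, we use a multiplicative change of measure against a reference in which the small gaps are erased.

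## 3 Functional Bandits and $k$-Query Dimensions

A *class* is a finite set $\mathcal F$ of functions $f:\mathcal X\to[0,1]$, each attaining its maximum $f^{\max}$. Write $N=|\mathcal F|$ and $g_f(x)=f^{\max}-f(x)$. In round $t$ an algorithm pulls an arm $x_t$ and sees an independent payoff $y_t\in[-2,2]$ with mean $f^*(x_t)$, where $f^*\in\mathcal F$. Let $R_T(\mathcal F)$ be the minimax value of $E\sum_{t\le T}g_{f^*}(x_t)$, with the worst case taken over $f^*$ and the payoff distributions.

Let $\Delta(\mathcal F)$ be the infimum of the positive gaps, or $1$ if there are none, and put $S(\mathcal F)=\min\{\sqrt T,1/\Delta(\mathcal F)\}$. Throughout, $T$ exceeds a sufficiently large absolute constant, and $C$ denotes an absolute constant.

The *profile* of arms $x_1,\dots,x_k$ under a prior $\mu$ on $\mathcal F$ is the joint law of
$$(f(x_1),\dots,f(x_k),f^{\max}),\qquad f\sim\mu.$$
Let $\mathcal P_k(\mathcal F,\mu)$ be the set of profiles of all $k$-tuples of arms. A set of profiles $\mathcal P'$ *dominates* $\mathcal P$ if for each $p\in\mathcal P$ there is a $p'\in\mathcal P'$ with $|p'(\omega)-p(\omega)|\le T^{-2}p(\omega)$ for every outcome $\omega$.

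**Definition 1.** *A $k$-query dimension is a quantity*
$$D(\mathcal F)=\sup_\mu\Psi(\mathcal P_k(\mathcal F,\mu)),$$
*where $\Psi\ge0$ is any function such that $\Psi(\mathcal P')\le2\Psi(\mathcal P)$ whenever $\mathcal P'$ dominates $\mathcal P$. A uniform $k$-query dimension is defined in the same way, with $\mu$ restricted to uniform distributions on subsets of $\mathcal F$.*

The condition says that extra queries and tiny changes in probabilities cannot make a problem look much harder. The rule $\Psi$ may depend on $T$ and on any other fixed parameters.

The haystack dimension is a uniform one-query dimension. The following are one-query dimensions, with $q$ ranging over distributions on arms and $0/0=0$:
$$\sup_\mu\inf_x\frac{E_\mu g_f(x)}{\mathrm{Var}_\mu f(x)+1/T},\qquad \sup_\mu\inf_q\frac{\sqrt T\,E_qE_\mu g_f(x)}{\sqrt{E_q\mathrm{Var}_\mu f(x)}}.$$
They are the regret estimates associated with the offset DEC and the information ratio. The Bayes regret of the best algorithm confined to $k$ arms, maximized over priors, is a $k$-query dimension.

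The *loss* of $D$ on a collection of classes is the least $L$ for which some $c>0$ satisfies
$$cD(\mathcal F)\le1+R_T(\mathcal F)\le L\,cD(\mathcal F)$$
on the whole collection.

**Theorem 1.** *Let $S\le\sqrt T$ be a sufficiently large integer, and consider all classes with $N\le T^{33}$ and $S(\mathcal F)\le S$. Up to powers of $\log T$:*

*(a) The least loss of a uniform one-query dimension is $S$.*

*(b) For every $1\le k\le S^{4/3}$, the least loss of a $k$-query dimension is $S^{2/3}$.*

Sections 4 and 5 prove the negative halves, and Sections 6–8 the positive halves.

All our regret lower bounds use payoffs in $\{-2,2\}$. Fix an algorithm. For any $f:\mathcal X\to[0,1]$, let $P_f$ be the law of the interaction with such payoffs and means $f$. The *history at time $t$* consists of the algorithm's random bits and the first $t$ payoffs, so it determines $x_{t+1}$. We need one standard estimate.

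**Lemma 1.** *Let $\sigma\le T$ be a stopping time and $\mathcal E=E_f\sum_{t\le\sigma}(f(x_t)-f'(x_t))^2$.*

*(a) On the history at time $\sigma$, $\mathrm{KL}(P_f\|P_{f'})\le\mathcal E/3$. If $Y\in[0,M]$ is determined by that history, then $E_fY\le2E_{f'}Y+M\mathcal E/3$.*

*(b) Suppose $f$ and $f'$ differ by at most $1/S$ on a set of arms and agree elsewhere. If $Y$ counts pulls of that set in the first $S^2\le T$ rounds, then $E_{f'}Y\ge E_fY/3$.*

*Proof.* The probability of payoff $2$ is $(2+f(x))/4\in[1/2,3/4]$. Bounding KL by $\chi^2$ shows that one pull contributes at most $(f(x)-f'(x))^2/3$, and the chain rule gives the first claim. The Donsker–Varadhan inequality gives
$$E_fY/M\le\mathrm{KL}+\ln E_{f'}e^{Y/M}\le\mathrm{KL}+(e-1)E_{f'}Y/M.$$
For (b), take $M=S^2$ and use $\mathcal E\le E_fY/S^2$. □

## 4 Lower Bound for Uniform Dimensions

Uniform weights cannot tell whether the one function that an arm fails is always the same function. This alone forces a large loss.

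**Theorem 2.** *Let $2\le S\le\sqrt T$ be an integer and $D$ a uniform one-query dimension. There are classes $\mathcal A,\mathcal B$, each with at most $2T+1$ functions and values in $\{1-1/S,1\}$, such that*
$$D(\mathcal A)\le2D(\mathcal B),\qquad R_T(\mathcal A)\ge S/12,\qquad R_T(\mathcal B)\le1.$$

*Proof.* Let $\mathcal A=\{f_0,\dots,f_{2T}\}$. Its arms are the set $Z_0=\{1,\dots,2T\}$ and all sets $Z\subseteq\{0,\dots,2T\}$ of size at most $T$. Put $f_i(Z)=1$ if $i\in Z$, and $f_i(Z)=1-1/S$ otherwise.

Give $f_0$ probability $1/2$ and spread the rest evenly. Each arm is then suboptimal with probability at least $1/4$. When all means equal $1$, the algorithm's choices are independent of $i$, so on average at least $S^2/4$ of its first $S^2$ pulls are suboptimal for $f_i$. Lemma 1(b) gives $R_T(\mathcal A)\ge S/12$.

Let $G\subseteq\mathcal A$ be a subset attaining $D(\mathcal A)$. If $|G|\le T$ or $f_0\notin G$, one arm is optimal for all of $G$, and we take $\mathcal B=G$.

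Otherwise let $\mathcal B$ have $|G|$ functions and $|G|$ arms, where arm $i$ has value $1-1/S$ for function $i$ and value $1$ for the others. Under uniform weights, every arm of $\mathcal B$ has the profile that $Z_0$ has on $G$. Hence $D(\mathcal A)\le2D(\mathcal B)$. Playing one random arm throughout has regret $T/(S|G|)\le1$. □

## 5 Lower Bound for Dimensions with Priors and Lookahead

Priors expose the preceding example at once. The next one withstands both priors and long tuples of queries.

**Theorem 3.** *Let $S,d,k$ be integers with $S^2\le T$, $32\le d\le S/8$ and $1\le k\le d^2/1024$. There are classes $\mathcal A,\mathcal B$, each with at most $T^{33}$ functions, values in $\{0,1-1/d,1-1/S,1\}$ and all maxima equal to $1$, such that*
$$R_T(\mathcal A)\ge\frac d{1536},\qquad R_T(\mathcal B)\le C\Big(1+\frac{d^3}{S^2}\Big)\log^2T,$$
*and $D(\mathcal A)\le2D(\mathcal B)$ for every $k$-query dimension $D$.*

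We begin with the idea. The class $\mathcal B$ is a staircase with one probe for each step. A probe recognizes its own step and charges $1/d$ to all lower steps. Climbing in order avoids these charges, since the lower steps have already been excluded.

The class $\mathcal A$ contains many independently scrambled copies of each $k$-tuple of arms of $\mathcal B$. Every small experiment available in $\mathcal B$ is therefore available in $\mathcal A$. But no copy is long enough to climb, so information must be paid for. A further small charge, based on a tag, stops an algorithm from staying on one probe forever.

### 5.1 The Staircase

Let $n=\lceil d^2\ln d\rceil$ and $m=\lceil S/d\rceil$. Then $8\le m\le2S/d$, $(n+1)m\le T^2$ and $(n+1)^2\le T^3$.

The functions $b_{i,j}\in\mathcal B$ have a *step* $i\in\{0,\dots,n\}$ and a *tag* $j\in\{1,\dots,m\}$. It does not matter that some indices name the same function. There are two kinds of arms.

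- *Guess* $l$, for $0\le l\le n$, has value $1$ if $i=l$ and value $0$ otherwise.
- *Probe* $(l,j')$, for $1\le l\le n$ and $1\le j'\le m$, has value
$$\begin{cases}0&i=l,\\1-1/d&i<l,\\1-1/S&i>l,\ j=j',\\1&i>l,\ j\ne j'.\end{cases}$$

We call $l$ the *index* of the arm and $j'$ the tag of the probe.

**Lemma 2.** $R_T(\mathcal B)\le C(1+d^3/S^2)\log^2T$.

*Proof.* Every value is $0$ or at least $3/4$, so $r=O(\log T)$ pulls decide which, with error probability at most $T^{-2}$. Test guess $0$, and keep it if its value is nonzero. Otherwise draw $j'$ uniformly and test probes $(1,j'),(2,j'),\dots$ until one has value $0$. Then play the guess with that index.

Errors contribute at most $1$ to the expected regret. Without errors, the first and last tests cost at most $r$ each. The remaining tests cost at most $nr/S$ in total, and only when $j=j'$. The regret is thus at most $1+2r+nr/(mS)$. □

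Define a distribution $\nu$ on steps by $\nu\{0,\dots,l\}=(1-d^{-2})^{n-l}$. Then $d^{-2}\le\nu(0)\le1/d$, and
$$\nu(l)=\frac{\nu\{i:i<l\}}{d^2-1}\quad(l\ge1),\qquad d^{-4}\le\nu(l)\le\frac1d\quad(l\ge0).\tag{1}$$

### 5.2 The Scrambled Staircase

Let $H$ be a set of size $T^{32}$ and $\varepsilon=T^{-11}$. For each $k$-tuple $\theta$ of arms of $\mathcal B$, choose $T^{32}$ maps $z:H\to\{0,\dots,n\}$, called *hashes of type $\theta$*. We require the following pairs to be within total variation distance $\varepsilon$ of $\nu\times\nu$:

- **(H1)** $(z(h),z'(h))$ for uniform $h\in H$, for any two different hashes $z,z'$ of any types.
- **(H2)** $(z(h),z(h'))$ for a uniform hash $z$ of type $\theta$, for any $\theta$ and any $h\ne h'$.

To see that this is possible, draw all values independently from $\nu$. It suffices that the probability of each outcome of each pair be within $T^{-14}$ of its target. By Hoeffding's inequality, one such condition fails with probability at most $2e^{-2T^4}$. There are at most $(2T^2)^k$ types, and hence only $e^{O(T\log T)}$ conditions.

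An arm of $\mathcal A$ is a triple $(z,\rho,x)$. Here $z$ is a hash, $x$ is an arm occurring in its type, and $\rho:H\to\{0,\dots,n\}$ differs from $z$ on at most $T^{11}$ points. The functions of $\mathcal A$ are
$$f_{h,j}(z,\rho,x)=b_{\rho(h),j}(x),\qquad h\in H,\quad 1\le j\le m.$$
Each has maximum $1$, because $\rho(h)$ can be set to the index of a guess. An arm of $\mathcal A$ inherits its kind, index and tag from $x$.

The freedom to alter $z$ lets us handle priors with large atoms.

**Lemma 3.** *For every prior $\mu$ on $\mathcal A$ there is a prior $\mu'$ on $\mathcal B$ such that $\mathcal P_k(\mathcal A,\mu)$ dominates $\mathcal P_k(\mathcal B,\mu')$.*

*Proof.* For $j=1,\dots,m$ in turn, select the $(n+1)T^9$ points $h$ with the largest $\mu(h,j)$ among those not yet selected, and assign $T^9$ of them to each step. At most $T^{11}$ points are selected in all.

Let $w_j$ and $a_j$ be the sum and the maximum of $\mu(h,j)$ over the points never selected. Define
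$$\mu'(i,j)=\sum_{h\text{ assigned to }i}\mu(h,j)+w_j\nu(i).$$
This is a probability distribution. The selection rule gives
$$\mu'(i,j)\ge T^9a_j+w_j\nu(i).\tag{2}$$

Fix a type $\theta$ and draw a uniform hash $z$ of that type. Let $\rho$ follow the assignment on selected points and equal $z$ elsewhere. The error
$$X_{ij}=\mu\{(h,j):\rho(h)=i\}-\mu'(i,j)$$
is the sum of $\mu(h,j)(\mathbf 1[z(h)=i]-\nu(i))$ over unselected $h$. Using (H2), then (1) and (2), we get
$$EX_{ij}^2\le a_jw_j+2\varepsilon w_j^2\le(d^4T^{-9}+2\varepsilon d^8)\,\mu'(i,j)^2\le3T^{-7}\mu'(i,j)^2.$$
There are at most $T^2$ pairs $(i,j)$. By Markov's inequality and a union bound, some $z$ has $|X_{ij}|\le T^{-2}\mu'(i,j)$ for all of them.

For this $z$, the arms $(z,\rho,x)$ with $x$ in $\theta$ have a profile under $\mu$ that matches the profile of $\theta$ under $\mu'$ to the required accuracy. The prior $\mu'$ does not depend on $\theta$. □

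### 5.3 The Scrambled Staircase Is Hard

Let $f_h$ be $f_{h,j}$ with the tag charge removed, so that the value $1-1/S$ becomes $1$. Put $g_h=1-f_h$.

Consider a sequence of arms with hashes $z_t$, maps $\rho_t$ and indices $l_t$. Round $t$ *exposes* $h$ if $\rho_t(h)=l_t$. Call $h$ *lucky* if it is exposed in some round before which the accumulated cost $\sum g_h$ is less than $d/64$.

**Lemma 4.** *For any fixed sequence of at most $T$ arms, at most one third of $H$ is lucky.*

*Proof.* Draw $h$ uniformly. Replacing every $\rho_t$ by $z_t$ affects at most a $T^{-20}$ fraction of $H$, so we make this replacement.

Give each guess weight $1$. Give a probe weight $\nu\{i:i<l_t\}/d$ if no earlier probe had the same hash and index, and weight $0$ otherwise. A round of weight zero exposes nothing new. By (1) and (H1), a round of weight $w>0$ exposes $h$ with probability at most $2w/d+\varepsilon$.

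Let $t_0$ be the first round in which the total weight reaches $d/32$, or the last round if it never does. Let $W\le d/16$ be the total weight through $t_0$. Then $h$ is exposed by round $t_0$ with probability at most $1/8+T\varepsilon$. This proves the lemma if $W<d/32$.

Otherwise, counting only rounds through $t_0$, set
$$Y=\#\{\text{guesses}\}+\frac1d\,\#\{\text{probes of positive weight with }z_t(h)<l_t\}.$$
If $h$ is not exposed by $t_0$, its cost through $t_0$ is at least $Y$.

Group the probes by hash. Each hash has at most $k$ indices available, so it contributes a function of $z(h)$ with values in $[0,k/d]$. If the values $z(h)$ were independent with law $\nu$, then $Y$ would have mean $W$ and variance at most $kW/d$.

The expansion of $(Y-W)^2$ by hashes has at most $T^2$ terms. Each depends on at most two hashes and has absolute value at most $(k/d)^2\le T$. Hence (H1) gives $E(Y-W)^2\le kW/d+2\varepsilon T^3$. Since $W\ge d/32\ge1$,
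$$\Pr[Y<d/64]\le\Pr[Y<W/2]\le\frac{128k}{d^2}+8\varepsilon T^3\le\frac18+8T^{-8}.$$
A lucky point is either exposed by $t_0$ or has $Y<d/64$. The total probability, including the initial replacement, is below $1/3$. □

*Proof.* (Theorem 3) Lemma 2 bounds $R_T(\mathcal B)$, and Lemma 3 gives $D(\mathcal A)\le2D(\mathcal B)$. To bound $R_T(\mathcal A)$, fix an algorithm and consider its first $S^2$ rounds. Draw $h$ and $j$ uniformly.

Let $\bar f$ equal $1$ on probes and $0$ on guesses. Under $P_{\bar f}$ the sequence of arms is independent of $h$. By Lemma 4, $h$ is not lucky with probability at least $2/3$.

For a given $h$, stop just before the first exposure, just after the cost reaches $d/64$, or after $S^2$ rounds, whichever comes first. This is a stopping time, and its history determines whether $h$ is lucky. In every round up to this time, $(f_h-\bar f)^2\le g_h/d$ at the arm pulled. These squares therefore sum to at most $1/64+1/d\le3/64$.

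By Lemma 1(a), the probability under $P_{f_h}$ that $h$ is not lucky, averaged over $h$, is at least $(2/3-1/64)/2>1/4$.

If $h$ is not lucky and its total cost is below $d/64$, it is never exposed, so every guess costs $1$ and there are fewer than $d/64$ guesses. Thus one of the following events has average probability at least $1/8$ under $P_{f_h}$.

*Case 1: the total cost $\sum g_h$ is at least $d/64$.* Let $Y_j$ count the probes with tag $j$. The functions $f_h$ and $f_{h,j}$ differ only on these arms, and by at most $1/S$. The quantity $\mathcal E$ of Lemma 1 is at most $E_{f_h}Y_j/S^2$, whose average over $j$ is at most $1/m\le1/8$. The event therefore has average probability at least $(1/8-1/24)/2=1/24$ under $P_{f_{h,j}}$. The gaps of $f_{h,j}$ are at least $g_h$, so the average regret is at least $d/1536$.

*Case 2: there are at least $S^2/2$ probes.* Then $E_{f_h}Y_j$ has average at least $S^2/(16m)$. By Lemma 1(b), $E_{f_{h,j}}Y_j$ has average at least $S^2/(48m)$. Under $f_{h,j}$, every probe with tag $j$ has gap at least $1/S$. The average regret is at least $S/(48m)\ge d/96$. □

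## 6 The Variance Haystack Dimension

We now define a dimension that meets these limits. It keeps the distinction that Amin et al. draw between information queries and max queries, and prices both in regret. An information query must have large variance relative to its cost. A max query must usually be nearly optimal, and cheap to reject when it is not. Rejecting an arm with gap $g$ costs about $\min\{Tg,1/g\}$.

For $d\ge1$, put $\phi_d(0)=0$ and
$$\phi_d(g)=\min\Big\{\frac{Tg}d,\ 8+\frac1{gd}\Big\}\qquad(g>0).$$
Given a prior $\mu$, let $v$ be the least value of $f^{\max}$ on its support. An arm $x$ is *$d$-good* for $\mu$ if at least one of the following holds:
$$E_\mu\big(\min\{f^{\max},v+1/d\}-f(x)\big)_+\le d\,\mathrm{Var}_\mu f(x),\tag{3}$$
$$E_\mu\,\phi_d(g_f(x))\le1.\tag{4}$$
Both conditions weaken as $d$ grows, and every arm is $T$-good.

**Definition 2.** *The variance haystack dimension is*
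$$\mathrm{VD}(\mathcal F)=\sup_\mu\ \inf\{d\ge1:\text{some arm is $d$-good for }\mu\}.$$
*Restricting $\mu$ to uniform distributions on subsets defines $\mathrm{VD}^{\mathrm u}(\mathcal F)\le\mathrm{VD}(\mathcal F)$.*

These satisfy Definition 1 with $k=1$. Indeed, changing probabilities by factors $1\pm T^{-2}$ preserves $v$, and changes variances and nonnegative expectations by at most those factors. Also $\phi_{2d}\le(1-\frac1{18T})\phi_d$ on $[0,1]$ when $d\le T$. So a $d$-good profile remains $2d$-good after the change.

## 7 Regret Lower Bound

**Theorem 4.** *For every class, with $R=R_T(\mathcal F)$ and $S=S(\mathcal F)$,*
$$\mathrm{VD}(\mathcal F)\le C\big(1+R+(RS^2)^{1/3}\big).$$

Fix $d\ge1$ and a prior $\mu$ with no $d$-good arm. Write $\bar f=E_\mu f$ and $V(x)=\mathrm{Var}_\mu f(x)$, and set
$$s=\frac1{2(8+S/d)}\le\frac1{16}.$$
The staircase shows that costs can be shifted onto functions that have already been excluded. We show that this does not help until an $s$ fraction of the prior has been excluded.

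**Lemma 5.** *If $\mu(U)\ge1-s$ and $u=E_\mu[g_f(x)\mathbf 1_U]$, then $u\ge d/(2T)$ and $V(x)\le3u/(ds)$.*

*Proof.* Every gap $g$ occurring in the class satisfies
$$\phi_d(g)\le\frac1{2s},\qquad\phi_d(g)\le\frac{Tg}d,\qquad\phi_d(g)\le\frac{Sg}{2s}.$$
The first holds because $\min\{Tg,1/g\}\le S$. The third follows from the second if $S=\sqrt T$, and from the first if $S=1/\Delta$.

Since (4) fails, the first inequality gives $E_\mu[\phi_d(g_f(x))\mathbf 1_U]\ge1/2$. The other two then give $u\ge d/(2T)$ and $u\ge s/S$.

Write $V=V(x)$ and $\psi(y)=(v-y)_+$. The function $\psi$ is 1-Lipschitz and $\psi(f(x))\le g_f(x)$ on the support of $\mu$. Averaging over $U$ therefore gives $\psi(\bar f(x))\le2u+2\sqrt V$.

The integrand in (3) is at most $g_f(x)$. It is also at most $\psi(\bar f(x))+|f(x)-\bar f(x)|+1/d$. Use the first bound on $U$ and the second off $U$. Since (3) fails, Cauchy–Schwarz gives
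$$dV\le u+s\Big(2u+2\sqrt V+\frac1d\Big)+\sqrt{sV}\le2u+\frac sd+2\sqrt{sV}\le2u+\frac{3s}d+\frac{dV}2.$$
Substituting $s\le Su$ yields $V\le(u/d)(4+6S/d)\le3u/(ds)$. □

*Proof.* (Theorem 4) Run any algorithm under $P_{\bar f}$. Let $L_t(f)$ be the likelihood ratio of $P_f$ to $P_{\bar f}$ at time $t$, and define
$$U_t=\{f:L_r(f)\ge1/2\text{ for all }r<t\}.$$
Let $\tau$ be the last $t\le T$ with $\mu(U_t)\ge1-s$. The sets $U_t$ decrease and are determined at time $t-1$, so $\tau$ is a stopping time. Put
$$Z=E_{\bar f}\sum_{t\le\tau}E_\mu[g_f(x_t)\mathbf 1_{U_t}].$$
The Bayes regret equals $E_{\bar f}\sum_tE_\mu[L_{t-1}(f)g_f(x_t)]$, which is at least $Z/2$.

Fix $f$, and let $\sigma$ be the earlier of $\tau$ and the first time $L_t(f)<1/2$. The function $y-1-\ln y$ is nonnegative and exceeds $1/6$ when $y<1/2$. Its expectation at $y=L_\sigma(f)$ is the KL divergence on the stopped history. Lemma 1(a) gives
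$$P_{\bar f}[f\notin U_{\tau+1}]\le2E_{\bar f}\sum_{t\le\tau}(f(x_t)-\bar f(x_t))^2.$$

Averaging over $\mu$ and applying Lemma 5 gives $s\,P_{\bar f}[\tau<T]\le6Z/(ds)$. The same lemma gives $P_{\bar f}[\tau=T]\le2Z/d$. The two probabilities sum to one, so $Z\ge ds^2/8$ and
$$R\ge\frac{ds^2}{16}\ge\frac1C\min\Big\{d,\frac{d^3}{S^2}\Big\}.$$
This holds for every $1\le d<\mathrm{VD}(\mathcal F)$, which proves the theorem. □

## 8 Regret Upper Bound

**Theorem 5.** *For every class:*

*(a) $R_T(\mathcal F)\le C\,\mathrm{VD}(\mathcal F)\log(2N)\log^3T$.*

*(b) $R_T(\mathcal F)\le(\mathrm{VD}^{\mathrm u}(\mathcal F)+S(\mathcal F))\log^C(NT)$.*

The algorithm first locates the optimal value. It then collects a few candidate arms and runs an ordinary bandit algorithm on them. All procedures below are cut off when the horizon is reached.

**Lemma 6.** *Let $G\subseteq\mathcal F$ and $\kappa\ge1$, and let costs $c_f(x)$ and penalties $\pi_f(x)$ be bounded and nonnegative. Suppose every prior $\mu$ on $G$ has an arm satisfying*
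$$E_\mu c_f(x)\le\kappa(\mathrm{Var}_\mu f(x)+1/T)\qquad\text{or}\qquad E_\mu\pi_f(x)\le1.$$
*Put $\lambda=\kappa(18\ln N+2)$. There is a procedure that pulls arms until it nominates one or has made $T$ pulls. If $f^*\in G$, its expected total cost is at most $2\lambda$, and the expected penalty of its nominee (zero if none) is at most $2$. If the first alternative is always available, it never nominates.*

*Proof.* Maintain the exponentially weighted average $\hat f$ of the functions in $G$ under square loss. This loss is $1/18$-exp-concave on our ranges. The cumulative loss of $\hat f$ therefore exceeds that of $f^*$ by at most $18\ln N$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Chapter 3). Taking expectations,
$$E\sum_t(\hat f_t(x_t)-f^*(x_t))^2\le18\ln N.$$

At each step consider a game against $f\in G$. Pulling $x$ is charged $c_f(x)-\kappa(f(x)-\hat f(x))^2-\kappa/T$. Nominating $x$ is charged $\lambda(\pi_f(x)-1)$. Against every prior, some move has nonpositive expected charge. By the minimax theorem, some finite mixture of moves has expected charge at most $\kappa/T$ for every $f\in G$. Draw the next move from that mixture.

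There are at most $T$ moves. Summing their charges gives
$$E[\text{total cost}]+\lambda E[\text{penalty}]\le18\kappa\ln N+2\kappa+\lambda=2\lambda.$$
For the last claim, leave nominations out of the game. □

The *shortfall* of a run at level $v$ is $\sum_t(v-f^*(x_t))_+$. Write $v^*=\max_xf^*(x)$.

**Lemma 7.** *Let $1\le K\le T$. Suppose that for each $v$ some $T$-round policy has shortfall at most $K$ at level $v$ with probability at least $1/2$, whenever $v^*\ge v$. Then a procedure with expected regret $O(K\log^3T)$ either uses all $T$ rounds or returns an interval of length at most $1/K$. It returns an interval missing $v^*$ with probability $O(1/T)$.*

*Proof.* Maintain an interval $[a,a+W]$, initially $[0,1]$. While $W>1/K$, put $v=a+W/2$ and $r=\lceil CK\ln T/W\rceil$. A *trial* runs the policy for $v$ afresh for $r$ rounds, aborting as soon as its sum of $v-y_t$ exceeds $rW/8$. Make $\lceil2\log_2T\rceil$ trials. If any is not aborted, keep the upper three quarters of the interval. Otherwise keep the lower three quarters. There are $O(\log T)$ stages.

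By Azuma's inequality, with probability at least $1-1/T$, the total noise in every block of $q$ consecutive rounds is $O(\sqrt{q\ln T})$ in absolute value, for all $q$. Since $rW^2\ge C\ln T$, the noise in any initial part of a trial is then at most $rW/16$, for $C$ large enough.

On this event, a completed trial that is not aborted proves $v^*\ge v-3W/16$. Conversely, a run with shortfall at most $K\le rW/16$ is not aborted. If $v^*\ge v$, a stage lacks such a run with probability at most $T^{-2}$. So all intervals contain $v^*$ with probability $1-O(1/T)$.

In that case each trial has regret at most $rW/2+(rW/8+3)+rW/16=O(K\log T)$. There are $O(\log^2T)$ trials. □

We also use the UCB algorithm. It pulls an arm whose mean is $\gamma$ below the best available mean $O(\gamma^{-2}\log T)$ times in expectation (Auer et al., 2002). Suppose it is run on arms with true gaps $g_1,\dots,g_q$, the least being $g_{\min}$. Treating the arms with $g_i\le2g_{\min}$ separately bounds its regret by
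$$2Tg_{\min}+C\log T\sum_i\min\{Tg_i,1/g_i\}.\tag{5}$$

*Proof.* (Theorem 5) In both parts we may assume $K\le T$, since otherwise the bound $O(K\log^3T)$ is trivial.

**(a)** Let $d=2\mathrm{VD}(\mathcal F)$. For a level $v$, apply Lemma 6 to $\mathcal F_v=\{f:f^{\max}\ge v\}$, with $\kappa=d$, cost $(v-f(x))_+$ and penalty $\phi_d(g_f(x))$. This cost is at most the integrand in (3) for any prior on $\mathcal F_v$, so the hypothesis holds. After a nomination, play the nominee.

The search costs more than $8\lambda$ with probability at most $1/4$. The nominee has gap at least $8d/T$ with probability at most $1/4$, since $\phi_d\ge8$ on such gaps. Hence Lemma 7 applies with $K=8\lambda+8d$.

Let $G$ consist of the functions whose maximum lies in the returned interval. The event $f^*\notin G$ contributes $O(1)$ to the regret. The interval has length at most $1/d$, so for priors on $G$ the integrand in (3) is exactly $g_f(x)$. Apply Lemma 6 to $G$ with cost $g_f(x)$ and the same penalty. Run it $\lceil\log_2T\rceil$ times independently, and then run UCB on the nominees.

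The searches cost $O(\lambda\log T)$. All nominees have gap at least $8d/T$ with probability at most $1/T$. Each nominee has $E\min\{Tg,1/g\}\le d\,E\phi_d(g)\le2d$. So (5) has expectation $O(d\log^2T)$, and the total regret is $O(K\log^3T)$.

**(b)** Let $d=\max\{2\mathrm{VD}^{\mathrm u}(\mathcal F),\sqrt T\}$ and $\beta=1/(1+\ln N)$. Fix a level $v$ and a prior $\mu$ on $\mathcal F_v$. For some $r$, its $r$th largest mass is at least $\beta/r$. Thus $\mu$ is at least $\beta$ times the uniform distribution on some set $G$.

Let $x$ be $d$-good for that uniform distribution. Write $\bar y=E_\mu f(x)$, $V=\mathrm{Var}_\mu f(x)$ and $\psi(y)=(v-y)_+$. The average of $(f(x)-\bar y)^2$ over $G$ is at most $V/\beta$.

Whichever of (3) and (4) holds, at least half of $G$ has $\psi(f(x))\le2dV/\beta+8d/T$. At least three quarters has $|f(x)-\bar y|\le2\sqrt{V/\beta}$. Some function has both properties, so
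$$E_\mu\psi(f(x))\le\psi(\bar y)+\sqrt V\le\frac{2dV}\beta+\frac{8d}T+3\sqrt{\frac V\beta}\le\frac{10d}\beta\Big(V+\frac1T\Big).$$
The last step uses $2\sqrt{V/\beta}\le dV/\beta+1/d$ and $1/d\le d/T$.

Lemma 6, with $\kappa=10d/\beta$ and no nominations, now gives a policy with expected shortfall at most $2\lambda$. Apply Lemma 7 with $K=4\lambda\ge\sqrt T$, and then run the policy for the left endpoint of the interval. This last run has regret at most $2\lambda+T/K\le2K$. Writing $D=\mathrm{VD}^{\mathrm u}(\mathcal F)$, we obtain
$$R_T(\mathcal F)\le\Lambda(D+\sqrt T),\qquad\Lambda=C\log^2(2N)\log^3T.\tag{6}$$

It remains to treat $S=1/\Delta<\sqrt T$. Put $T'=\lceil16\Lambda^2S(D+S)\rceil$, so that $\Lambda(D+\sqrt{T'})<T'/(2S)$. If $T\le T'$, then (6) already gives regret $O(\Lambda^2(D+S))$.

Otherwise apply (6) at horizon $T'$, noting that shortening the horizon does not increase $\mathrm{VD}^{\mathrm u}$. The resulting algorithm has regret at most $T'\Delta/2$, so the arm in a uniformly chosen round is optimal with probability at least $1/2$. Collect one such arm from each of $\lceil\log_2T\rceil$ runs and use UCB on them. By (5), the total regret is $O(\Lambda^2(D+S)\log T+S\log^2T)$. □

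## 9 The Optimal Loss

*Proof.* (Theorem 1) If $D(\mathcal A)\le2D(\mathcal B)$, then the loss of $D$ is at least
$$\frac{1+R_T(\mathcal A)}{2(1+R_T(\mathcal B))}.$$
Theorem 2 makes this $\Omega(S)$ in part (a). Theorem 3 with $d=\lceil32S^{2/3}\rceil$ makes it $\Omega(S^{2/3}/\log^2T)$ in part (b).

For the upper bound in (a), use the uniform dimension $\mathrm{VD}^{\mathrm u}+S$. By Theorem 4 it is $O(R_T+S)$, and hence $O(S(1+R_T))$. By Theorem 5(b) it bounds $1+R_T$ up to logarithmic factors.

For (b), use $\mathrm{VD}$, which is a $k$-query dimension for every $k$ by taking marginals. Theorem 4 gives $\mathrm{VD}=O(S^{2/3}(1+R_T))$, and Theorem 5(a) gives the other direction. □

Taking $d$ of order $(rS^2)^{1/3}$ in Theorem 3 gives a class of regret $\tilde O(r)$ whose dimension is at least half that of a class of regret $\Omega((rS^2)^{1/3})$. So for every $1\le r\le S$, no one-query dimension that bounds regret from above improves on Theorem 4 by more than logarithmic factors.

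Two questions remain. For $k>S^{4/3}$, Theorem 3 with $d=\lceil32\sqrt k\rceil$ still forces loss $\tilde\Omega(S^2/k)$, and we do not know whether this is tight. Our hard classes also have many optimal arms, and the optimal exponents may be different when every function has a unique maximizer.
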